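\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\G}{\mathbf{G}\,}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Edg}{\mathsf{Edg}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\CPre}{\mathsf{CPre}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\DD}[1]{\ensuremath{\Delta_{#1}^{\mathsf P}}}
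\newcommand{\Sym}{\ensuremath{\mathsf{S}_2^{\mathsf P}}}
\newcommand{\Pitwo}{\ensuremath{\Pi_2^{\mathsf P}}}
\newcommand{\ATLo}{\ensuremath{\mathrm{ATL}_{\mathrm{orig}}}}
\newcommand{\F}{\mathcal F}

\title{On the Role of Determinacy in the Complexity\\ and Expressiveness of ATL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-agent model is determined if, for every coalition and every ATL goal,
either the coalition can enforce the goal or its opponents can enforce the
negation. We ask how much of the complexity of ATL, and of its need for a
``Release'' modality, is due to the failure of this property.

With an unbounded number of agents, model checking is known to be
\DD2-complete on Alternating Transition Systems (ATSs) and \DD3-complete on
implicit Concurrent Game Structures (CGSs). We prove that it is PTIME-complete
on ATSs that are promised to be determined, although computing a winning move
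remains NP-hard. On determined implicit CGSs it is \DD2-hard and lies in the
symmetric alternation class \Sym. It is \DD2-complete there under a standard
derandomization hypothesis.

We then turn to expressiveness. We show that determined models can grow
exponentially when translated from one formalism to another. Finally, over the
CGSs built on any given set of one-step games, we prove that the Release
modality of a coalition is definable from ``Next'', ``Always'' and ``Until''
if and only if one of two identities inherited from CTL is valid. When the set
contains the turn-based choices, all Release modalities are definable exactly
when all games of the set are determined.
\end{abstract}

\section{Introduction}

\subsection*{Alternating-time temporal logic.}
The logic ATL~\cite{AHK98,AHK02} describes what groups of agents can achieve.
Its formula $\D A\,\varphi\U\psi$ says that coalition $A$ has a strategy all
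of whose outcomes satisfy $\varphi\U\psi$. The agents move simultaneously, so
$A$ must commit to each move without seeing the move of its opponents~$\bar A$.

\subsection*{Multi-agent models.}
The effect of a round can be given by a table (explicit CGSs), by Boolean
formulas (implicit CGSs), or by letting each agent choose a set of locations
and intersecting these sets (ATSs). Following Jamroga and Dix~\cite{JD05},
Laroussinie, Markey and Oreiby~\cite{LMO08} studied these formalisms when the
number of agents is part of the input. They showed that the formalisms
describe the same games but lead to different model-checking complexities.
They also showed that the original logic \ATLo, based on $\mathbf X$,
$\mathbf G$ and $\mathbf U$, cannot express $\D A\,p\R q$, where $\mathbf R$
is the dual of $\mathbf U$.

\subsection*{Determinacy.}
One phenomenon appears in both halves of~\cite{LMO08}: it may happen that $A$
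cannot enforce a goal and $\bar A$ cannot enforce its negation. This
invalidates an earlier treatment of negation in model checking. It also blocks
the definition of Release that works in turn-based games. It is thus natural
to ask what remains of these results when the model is determined.

The class of determined models is much wider than that of turn-based ones.
It contains, for instance, all simultaneous yes/no votes decided by a monotone
rule. On this class negations can be pushed to the atoms, which gives the
upper bounds $\mathrm{NP}\cap\mathrm{coNP}$ for ATSs and
$\Sigma_2^{\mathsf P}\cap\Pitwo$ for implicit CGSs. We improve on both.

\subsection*{Our contributions.}
The table gives the complexity of model checking. In its last column,
determinacy is a promise on the input.
\begin{center}
\begin{tabular}{l|l|l}
 & all models \cite{AHK02,LMO08} & determined models\\\hline
explicit CGSs & PTIME-complete & PTIME-complete\\
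implicit CGSs & \DD3-complete & \DD2-hard and in \Sym\ (Theorem~\ref{th-imp})\\
ATSs & \DD2-complete & PTIME-complete (Theorem~\ref{th-ats})
\end{tabular}
\end{center}
The algorithm for ATSs replaces the joint moves of a coalition by their linear
span over $\mathbb F_2$. It names the winner without producing a winning move,
and producing one is NP-hard. It does not test determinacy either, a problem
that we show to be \Pitwo-complete. Instead, it is correct on every ATS at
every location where the formula or its negation holds with the negations
pushed to the atoms.

For implicit CGSs our two bounds do not match unconditionally. They match
under a derandomization hypothesis, in which case determinacy saves exactly
one level of the polynomial hierarchy for both succinct formalisms. If
transition formulas may share subformulas, the problem is unconditionally
complete for the promise version of~\Sym.

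On the expressiveness side, we first prove unconditional exponential lower
bounds on the size of translations, already for determined models
(Theorem~\ref{th-size}). In~\cite{LMO08} only the running time of the
translations is bounded from below, under a complexity assumption. We then
classify all sets of one-step games according to whether they make Release
definable (Theorem~\ref{th-rel}). This contains the inexpressibility theorem
of~\cite{LMO08} and gives a converse to its remark on turn-based games.

\subsection*{Related works.}
To our knowledge, ATL model checking on determined succinct models has not
been studied. Bordais, Bouyer and Le~Roux~\cite{BBL21} show that determinacy
of the one-step games of a two-player arena lifts to Borel objectives. We
borrow from them the idea of structures built on a set of game forms. A
theorem of Gurvich, reproved by Abdou~\cite{Abd98}, implies that an ATS
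transition determined for \emph{every set of locations} is the normal form of
a game tree. Our notion is weaker, as it only concerns definable sets. Unlike
the stronger one, it is invariant under alternating bisimulation.

The algebraic tools come from complexity theory. With two moves per agent, an
ATS transition is a partition of the Boolean cube into subcubes. Filmus et
al.~\cite{FHRSV24} view such partitions as Nullstellensatz refutations and
handle them with the basis-reduction technique of Raz and Shpilka~\cite{RS05}.
Pudl\'ak and Sgall~\cite{PS98} extract span programs from Nullstellensatz
refutations. The test of Proposition~\ref{pr-lin} is a span program in this
spirit, computed by that technique. The class \Sym\ is due to
Canetti~\cite{Can96} and to Russell and Sundaram~\cite{RS98}.

\subsection*{Plan of the paper.}
Section~\ref{s-def} fixes the definitions. Section~\ref{s-comp} is devoted to
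complexity, and Section~\ref{s-expr} to translations and to Release.

\section{Definitions}\label{s-def}

\subsection{Concurrent Game Structures and Alternating Transition Systems}

A \emph{CGS} has finite sets $\Agt$ of agents and $\Loc$ of locations, each
location being labeled with atomic propositions. At location $\ell$, agent $a$
has a finite non-empty set $\Mov(\ell,a)$ of moves. A complete move $m$, with
one component per agent, leads to a location $\Edg(\ell,m)$.
\begin{itemize}
\item In an \emph{explicit} CGS, $\Edg$ is given as a table.
\item In an \emph{implicit} CGS, each location has a list
$(\theta_0,\ell_0),\dots,(\theta_r,\ell_r)$, where the $\theta_i$ are Boolean
formulas over atoms ``agent $a$ plays $c$'' and $\theta_r=\top$. The first
true formula gives the successor.
\item In an \emph{ATS}, moves are subsets of $\Loc$. For every complete move
$m$, the set $\bigcap_a m_a$ must be a singleton, whose element is
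$\Edg(\ell,m)$.
\end{itemize}
The size of a structure is $|\Loc|$ plus, respectively, the size of the table,
the total size of the formulas, or the total cardinality of the moves.

For $A\subseteq\Agt$, let $\bar A=\Agt\setminus A$. We write $\Next(\ell)$ for
the set of successors of $\ell$, and $\Next(\ell,A,m)$ for those that remain
possible when $A$ plays the joint move $m$. This move \emph{forces} $S$ if
$\Next(\ell,A,m)\subseteq S$. The set $\CPre(A,S)$ consists of the locations
where some joint move of $A$ forces $S$. It is monotone in $S$. Playing two
joint moves against each other shows that
\begin{equation}\label{eq-excl}
\CPre(A,S)\cap\CPre(\bar A,\Loc\setminus S)=\varnothing .
\end{equation}

\subsection{The logic ATL}

Formulas of ATL are given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid
\D A\X\varphi\mid\D A\,\varphi\U\varphi\mid\D A\,\varphi\R\varphi .
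\]
We write $\sem\varphi$ for the set of locations satisfying $\varphi$. We only
need the fixpoint form of the semantics~\cite{AHK02,LMO08}, in which
$\sem{\D A\X\alpha}=\CPre(A,\sem\alpha)$ and
\begin{align*}
\sem{\D A\,\alpha\U\beta}&=\mu Z.\ \sem\beta\cup(\sem\alpha\cap\CPre(A,Z)),\\
\sem{\D A\,\alpha\R\beta}&=\nu Z.\ \sem\beta\cap(\sem\alpha\cup\CPre(A,Z)).
\end{align*}
The formula $\D A\G\alpha$ stands for $\D A\,\bot\R\alpha$, and \ATLo\ is the
fragment where $\mathbf R$ occurs only in this way. Of alternating
bisimulation we use one property: bisimilar locations satisfy the same ATL
formulas~\cite{AHKV98}. Two structures are bisimilar if each location of
either is bisimilar to a location of the other.

\subsection{Determinacy}

\begin{definition}
A structure is \emph{determined} if $\D A\X\varphi\vee\D{\bar A}\X\neg\varphi$
holds everywhere, for every coalition $A$ and every ATL formula $\varphi$.
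\end{definition}

Lemma~\ref{lm-prog} below extends this from $\mathbf X$ to $\mathbf U$ and
$\mathbf R$. A \emph{sink} is a location that is its own only successor. A
\emph{one-shot structure} consists of a root whose successors are sinks, each
labeled with $\{p\}$ or $\varnothing$. A coalition $C$ \emph{wins} it if the
root satisfies $\D C\X p$, and \emph{loses} it if the root satisfies
$\D{\bar C}\X\neg p$. Sinks with equal labels satisfy the same formulas. Hence
a one-shot structure is determined iff every coalition wins or loses.

\begin{example}
Four agents of weights $2,1,1,1$ each choose a bit, and $p$ is reached if the
ones have weight at least $3$. Coalitions of weight at least $3$ win and the
others lose. Following the subcube partition given in~\cite{KRS15}, take the
sinks
\[
110{*},\ 1{*}10,\ 10{*}1,\ {*}111\ \text{ (labeled $p$)},\qquad
001{*},\ 0{*}01,\ 01{*}0,\ {*}000,
\]
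and let a move be the set of patterns compatible with the chosen bit. This is
a determined ATS. The two moves of each agent overlap, so no agent can be
regarded as playing first in a tree with these eight leaves.
\end{example}

Our lower bounds must produce structures that are determined for \emph{all}
coalitions. For disjoint coalitions $A$ and $B$, \emph{guarding} a one-shot
structure with $(A,B)$ gives each agent of $A\cup B$ an extra move at the
root, called \emph{resign}. If some agent of $A$ resigns, the play goes to a
sink without $p$. Otherwise, if some agent of $B$ resigns, it goes to a sink
with $p$. If nobody resigns, it proceeds as before.

\begin{lemma}\label{lm-guard}
After guarding, a coalition $C$ loses if $A\not\subseteq C$, and wins if
$A\subseteq C$ and $C\cap B\neq\varnothing$. Any other coalition wins (resp.\
loses) iff it did before, with the same witnessing moves. Guarding takes
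polynomial time on implicit CGSs and on ATSs.
\end{lemma}

\begin{proof}
In the first case a member of $A\setminus C$ resigns. In the second, a member
of $C\cap B$ resigns and the members of $A$ do not. In the remaining case
$A\subseteq C$ and $B\subseteq\bar C$. Then a side that resigns does not force
its goal, and a side that does not resign reaches its goal whenever the other
one does resign. So the witnessing moves are unchanged.

In an implicit CGS we put two disjunctions at the head of the list. In an ATS,
enumerate $A\cup B$ as $c_1,\dots,c_r$, starting with $A$. Add sinks
$t_1,\dots,t_r$, where $t_i$ carries $p$ iff $c_i\in B$. The resign move of
$c_i$ is $\{t_1,\dots,t_i\}$. Add all $t_j$ with $j\ne i$ to the old moves of
$c_i$, and add all $t_j$ to the moves of agents outside $A\cup B$. If nobody
resigns, the intersection is the old one. If $i$ is the least index of an
agent who resigns, it is $\{t_i\}$.
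\end{proof}

\section{Complexity of ATL model checking}\label{s-comp}

Kripke structures are determined one-agent structures, so model checking
inherits PTIME-hardness from CTL in all three formalisms. For explicit CGSs
this matches the upper bound of~\cite{AHK02}.

For the other two formalisms we solve a more general problem. Define
$\varphi^+$ and $\varphi^-$ by pushing the negations of $\varphi$ and of
$\neg\varphi$ to the atoms as if the structure were determined. Thus
$\top^+=\top$, $\top^-=\bot$, $p^+=p$, $p^-=\neg p$ and
$(\neg\varphi)^\pm=\varphi^\mp$. The operation $+$ commutes with $\vee$ and
with the modalities. The operation $-$ is applied to the arguments, and it
turns $\vee$ into $\wedge$, replaces $A$ by $\bar A$, and exchanges
$\mathbf U$ with~$\mathbf R$.

\begin{quote}
\textsc{Separation}\\
\textbf{Input:} a structure, a location $\ell$ and an ATL formula $\varphi$.\\
\textbf{Output:} yes if $\ell\models\varphi^+$, and no if
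$\ell\models\varphi^-$. Otherwise any answer is allowed.
\end{quote}

A \emph{program} defines sets $Z_1,\dots,Z_t\subseteq\Loc$ in turn. Each is a
constant, the union or intersection of two earlier sets, or $\CPre(A,Z_i)$ for
an earlier $Z_i$. The \emph{dual} program complements the constants, exchanges
$\cup$ with $\cap$, and replaces each $A$ by $\bar A$. We write $Z_j^+$ for
the values of the program and $Z_j^-$ for those of its dual. An operator
$\Pre$ is \emph{admissible} if, for all $A$ and $S$,
\[
\CPre(A,S)\ \subseteq\ \Pre(A,S)\ \subseteq\
\Loc\setminus\CPre(\bar A,\Loc\setminus S).
\]

\begin{lemma}\label{lm-prog}
Given a structure and a formula $\varphi$, one can build in polynomial time a
program with $Z_t^+=\sem{\varphi^+}$ and $Z_t^-=\sem{\varphi^-}$. Moreover:
\begin{enumerate}
\item[(a)] running it with an admissible operator in place of $\CPre$ gives
sets with $Z_j^+\subseteq Z_j\subseteq\Loc\setminus Z_j^-$;
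\item[(b)] $\sem{\varphi^+}\subseteq\sem\varphi\subseteq
\Loc\setminus\sem{\varphi^-}$, with equalities if the structure is determined.
\end{enumerate}
\end{lemma}

\begin{proof}
Unfold each fixpoint of $\varphi^+$ exactly $|\Loc|$ times, starting from
$\varnothing$ for $\mathbf U$ and from $\Loc$ for $\mathbf R$. The dual
program is the corresponding unfolding of $\varphi^-$.

Say that $(Z^+,Z^-)$ \emph{brackets} $Z$ if
$Z^+\subseteq Z\subseteq\Loc\setminus Z^-$. This relation is preserved by
union and intersection, with the dual operation on the second component. If
$(Z^+,Z^-)$ brackets $Z$ and $\Pre$ is admissible, then the monotonicity of
$\CPre$ shows that $(\CPre(A,Z^+),\CPre(\bar A,Z^-))$ brackets $\Pre(A,Z)$.
This proves~(a) by induction on $j$.

By~\eqref{eq-excl}, $\CPre$ is admissible. The inclusions in~(b) therefore
follow by induction on $\varphi$ and on the fixpoint approximants, a negation
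simply exchanging the two components. Finally, every $Z_j^+$ is definable in
ATL. On a determined structure, induction on $j$ thus gives
$Z_j^-=\Loc\setminus Z_j^+$, and the inclusions are equalities.
\end{proof}

In particular, any algorithm for \textsc{Separation} is a model checker for
determined structures.

\subsection{Model checking ATL on determined implicit CGSs}

A promise problem is in \Sym\ if there is a polynomial-time predicate
$V(w,x,y)$, with $x$ and $y$ of polynomial length, such that yes-instances $w$
satisfy $\exists x\,\forall y\ V(w,x,y)$ and no-instances satisfy
$\exists y\,\forall x\ \neg V(w,x,y)$. We have
$\DD2\subseteq\Sym\subseteq\Sigma_2^{\mathsf P}\cap\Pitwo$~\cite{RS98}.

\begin{proposition}\label{pr-sym}
\textsc{Separation} on implicit CGSs is in \Sym, even if the transition
formulas are given as circuits.
\end{proposition}

\begin{proof}
Take the program of Lemma~\ref{lm-prog}. For each instruction
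$Z_j=\CPre(A,Z_i)$ and each location $\ell'$, the string $x$ specifies a joint
move of $A$ and the string $y$ a joint move of $\bar A$. Ill-formed entries
stand for default moves. The predicate runs the program, putting $\ell'$ into
$Z_j$ iff these two moves together lead into $Z_i$. It accepts iff
$\ell\in Z_t$.

Let $x$ specify a move forcing $Z_i^+$ whenever there is one. By induction,
$Z_j^+\subseteq Z_j$ for all $j$, whatever $y$ is. So the predicate accepts if
$\ell\models\varphi^+$. Dually, if $y$ specifies moves forcing $Z_i^-$
whenever possible, then $Z_j\cap Z_j^-=\varnothing$ whatever $x$ is. So the
predicate rejects if $\ell\models\varphi^-$.
\end{proof}

Let (H) be the hypothesis that some language in $\mathrm{DTIME}(2^{O(n)})$
needs circuits with SAT-oracle gates of size $2^{\varepsilon n}$, for some
$\varepsilon>0$ and all large $n$.

\begin{proposition}\label{pr-derand}
Under \emph{(H)}, \textsc{Separation} on implicit CGSs has a \DD2\ algorithm.
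\end{proposition}

\begin{proof}
We recall the algorithm of Cai~\cite{Cai07}, since we need it for a promise
problem. Fix an input, and let $V(x,y)$ be the predicate above, with
$x,y\in\{0,1\}^n$. Keep a list $x_1,\dots,x_s$, initially empty, and let $Y$
be the set of $y$ such that all $V(x_i,y)$ are false. If $Y$ is empty, answer
yes. Otherwise draw $n+2$ independent uniform elements of $Y$, which can be
done with an NP oracle~\cite{BGP00}. Use the oracle to look for an $x$ such
that $V(x,y)$ holds for all of them. If there is none, answer no; otherwise
append $x$ and repeat.

Both answers are correct under the promise. An $x$ that would keep more than
half of $Y$ passes the test with probability below $2^{-n-2}$. So each round
halves $Y$ or stops with probability at least $3/4$, and $O(n)$ rounds suffice
with bounded error. Under (H), there is a polynomial-time generator with
logarithmic seed that fools polynomial-size SAT-oracle circuits~\cite{KvM02}.
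We run the algorithm on all its outputs and take the majority answer.
\end{proof}

\begin{proposition}\label{pr-imphard}
Model checking formulas $\D A\X p$ on determined implicit CGSs is \DD2-hard.
If transition formulas are given as circuits, it is hard for all promise
problems in \Sym.
\end{proposition}

\begin{proof}
Let $V(x,y)$ be a formula or circuit, with $x,y\in\{0,1\}^n$, that satisfies
$\exists x\,\forall y\ V$ or $\exists y\,\forall x\ \neg V$. Build a one-shot
structure where $n$ agents $A$ choose the bits of $x$, $n$ agents $B$ choose
those of $y$, and $p$ is reached iff $V(x,y)$ holds. Guard it with $(A,B)$. By
Lemma~\ref{lm-guard}, every coalition other than $A$ wins or loses. Coalition
$A$ wins in the first case of the assumption and loses in the second. So the
structure is determined, and its root satisfies $\D A\X p$ iff
$\exists x\,\forall y\ V$. With circuits, this proves the second claim.

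For the first claim, it is \DD2-complete to decide whether a formula
$\psi(x_1,\dots,x_n)$ is satisfiable with its lexicographically greatest
solution $x^*$ ending in $1$~\cite{Kre88}. Take the polynomial-size formula
\[
V(x,y)=\psi(x)\wedge x_n\wedge\neg\bigl(\psi(y)\wedge y>_{\mathrm{lex}}x\bigr).
\]
If $x^*$ ends in $1$, then $V(x^*,y)$ holds for all $y$. If it ends in $0$,
then $V(x,x^*)$ fails for all $x$. If $\psi$ is unsatisfiable, $V$ always
fails. The construction above therefore applies.
\end{proof}

Together, these propositions give:

\begin{theorem}\label{th-imp}
Model checking ATL on determined implicit CGSs is \DD2-hard and in \Sym. It is
\DD2-complete under \emph{(H)}. If transition formulas are given as circuits,
it is unconditionally complete for the promise problems in \Sym.
\end{theorem}

\subsection{Model checking ATL on determined ATSs}

Deciding $\ell\in\CPre(A,S)$ in an ATS is NP-complete~\cite{JD05,LMO08}.
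Nevertheless, the two disjoint NP properties in~\eqref{eq-excl} can be told
apart efficiently.

\begin{proposition}\label{pr-lin}
ATSs have an admissible operator that is computable in polynomial time.
\end{proposition}

\begin{proof}
Fix $\ell$ and let $Q=\Next(\ell)$. A location that belongs to some move of
each agent is the outcome of those moves. Hence
\[
Q=\bigcap_{a\in\Agt}\ \bigcup_{u\in\Mov(\ell,a)}u,
\qquad\qquad
\Next(\ell,A,m)=Q\cap\bigcap_{a\in A}m_a .
\]
We work in $\mathbb F_2^{\,Q\cup\{*\}}$, where $*$ is a new coordinate. For a
joint move $m$ of $A$, let $\chi_m$ be the indicator vector of
$\Next(\ell,A,m)\cup\{*\}$. Let $L_A$ be the linear span of all these vectors.
We define
\[
\ell\in\Pre(A,S)\quad\text{iff}\quad
\text{some $v\in L_A$ has $v(*)=1$ and $v(q)=0$ for all $q\in Q\setminus S$.}
\]

\emph{Admissibility.} If $m$ forces $S$, then $v=\chi_m$ is a witness. For the
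other inclusion, let $m'$ be a joint move of $\bar A$. For every joint move
$m$ of $A$, the supports of $\chi_m$ and $\chi_{m'}$ have exactly two elements
in common, namely $*$ and the outcome of the complete move. So $\chi_{m'}$ is
orthogonal to every $\chi_m$, hence to all of $L_A$. If $m'$ forces
$\Loc\setminus S$, a witness $v$ would give
$\langle v,\chi_{m'}\rangle=v(*)=1$. Hence there is no witness.

\emph{Computation.} The space $L_\varnothing$ is spanned by the all-ones
vector. If $a\notin A$ and $u\in\Mov(\ell,a)$, then $\chi_{(m,u)}$ is the
coordinatewise product of $\chi_m$ and $\chi_u$. This product is bilinear. So
$L_{A\cup\{a\}}$ is spanned by the products of the vectors in a basis of $L_A$
with the vectors $\chi_u$. There are at most $(|Q|+1)\cdot|\Mov(\ell,a)|$ such
products, and Gaussian elimination extracts a basis from them. Adding the
agents one by one gives a basis of $L_A$. The existence of $v$ is then a
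system of linear equations.
\end{proof}

Running the program of Lemma~\ref{lm-prog} with this operator yields:

\begin{theorem}\label{th-ats}
\textsc{Separation} on ATSs is in PTIME. Consequently, model checking ATL on
determined ATSs is PTIME-complete.
\end{theorem}

\begin{remark}
The proof depends on the intersections being singletons. Suppose they were
only required to be non-empty, a move forcing $S$ when all resulting
intersections lie in $S$. One-step separation would then be as hard as any
problem in $\mathrm{NP}\cap\mathrm{coNP}$. Indeed, take two CNF formulas on
disjoint variables, exactly one of which is satisfiable. Use their clauses as
successors, with one agent per variable. The move for a truth value is the set
of clauses that this value does not satisfy. Every intersection is non-empty.
The agents of either formula can avoid its clauses iff it is satisfiable.
\end{remark}

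\subsection{Beyond model checking}

A witness $v$ in Proposition~\ref{pr-lin} is a sum of joint moves, and its
unwanted coordinates may vanish only through cancellation. In general it
cannot be turned efficiently into an actual move.

\begin{theorem}\label{th-rec}
Deciding whether an ATS is determined is \Pitwo-complete. Unless
$\mathrm{PTIME}=\mathrm{NP}$, no polynomial-time algorithm finds a winning
move whenever it is given a determined one-shot ATS and a coalition that wins.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Start from the partition of $\Loc$ by labels. As long as
some $\CPre(A,S)$, with $S$ a union of blocks, splits a block, perform that
split. This happens fewer than $|\Loc|$ times, so all unions of final blocks
are defined by formulas of polynomial DAG-size. These unions are closed under
Boolean operations and $\CPre$, so they include all ATL-definable sets. To
refute determinacy we can therefore guess $\ell$, $A$ and a polynomial-size
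DAG $\varphi$. We then check that $\ell$ violates
$\D A\X\varphi\vee\D{\bar A}\X\neg\varphi$, by labeling locations with an NP
oracle for $\CPre$. This is a $\Sigma_2^{\mathsf P}$ procedure.

\emph{Lower bound.} We extend the clause-checking game of~\cite{LMO08}.
Consider an instance $\forall u\,\exists x\ \psi$, with $\psi$ in 3-CNF, of the
\Pitwo-complete problem of~\cite{Wra76}. We may assume that each clause has a
literal over $x$: otherwise replace the clause $\gamma$ by $\gamma\vee z$ and
$\gamma\vee\neg z$, with $z$ a new existential variable. Then add the clauses
$u_i\vee\neg u_i$.

There is one agent per variable of $x$, forming a coalition $A$. There is one
agent per \emph{literal} over $u$, forming a coalition $E$. Each of these
agents chooses a truth value for her variable or literal, and a last agent $d$
chooses a clause. The play goes to a sink that records the clause and the
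choices of the at most four agents occurring in it. This sink carries $p$ iff
these choices make the clause true. Identifying each move with the set of
sinks compatible with it gives an ATS of polynomial size. Guard it with
$(A,\{d\})$.

By Lemma~\ref{lm-guard}, we only have to examine the coalitions $A\cup E'$
with $E'\subseteq E$, in the unguarded structure. If $E'$ contains neither
$u_i$ nor $\neg u_i$ for some $i$, the coalition loses: $d$ picks
$u_i\vee\neg u_i$ and both literals are declared false. Otherwise it does not
lose, since every clause involves one of its members. In that case it wins iff
some assignment to $x$ satisfies all clauses with no literal in $E'$. This
condition is monotone in $E'$, and the minimal sets $E'$ of this second kind
are the assignments to $u$. So the ATS is determined iff
$\forall u\,\exists x\ \psi$.

\emph{Winning moves.} Apply the construction with no universal variables. If
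$\psi$ is satisfiable, the ATS is determined and the winning moves of $A$ are
the solutions of $\psi$. Running the supposed algorithm with a clock and
checking its output would decide satisfiability.
\end{proof}

\section{Expressiveness}\label{s-expr}

\subsection{Comparing the sizes of determined CGSs and ATSs}

The three formalisms are equivalent up to alternating
bisimulation~\cite{LMO08}. One might hope to explain the previous section by
small translations of determined models. The first two items below rule this
out. The third shows that the polynomial translation from explicit CGSs to
ATSs cannot be polynomial in the number of locations alone.

\begin{theorem}\label{th-size}
For every $n\ge2$ there are:
\begin{enumerate}
\item a determined ATS of size $O(n^2)$ such that every bisimilar explicit CGS
has size at least~$2^n$;
\item a determined implicit CGS of size $O(n)$ such that every bisimilar ATS
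has at least $2^n$ locations, and every bisimilar explicit CGS has size at
least $2^n$;
\item a determined explicit CGS with two agents and $n+1$ locations such that
every bisimilar ATS has $2^{\Omega(n)}$ locations.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take $n$ agents and a root with a single, unlabeled successor, and guard
it with $(\varnothing,\Agt)$. The empty coalition loses and all others win. At
a bisimilar location, $\D{\{a\}}\X p\wedge\neg\D\varnothing\X p$ holds for each
agent $a$. So each agent has at least two moves there, and the table has at
least $2^n$ entries.

(2) Agents $a_1,b_1,\dots,a_n,b_n$ choose bits, and $p$ is reached iff $a_i$
and $b_i$ both choose $1$ for some $i$. A coalition wins if it contains a pair
$\{a_i,b_i\}$, and loses otherwise. We use a fooling-set argument, as in
communication complexity. At a bisimilar location of an ATS, each pair has a
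joint move $(u_i,v_i)$ forcing $p$. For $I\subseteq\{1,\dots,n\}$, the
coalition $\{a_i:i\notin I\}\cup\{b_i:i\in I\}$ has a joint move forcing
$\neg p$. Complete it with $u_i$ for $i\in I$ and $v_i$ for $i\notin I$, and
let $q_I\models\neg p$ be the outcome. If $q_I=q_J$ and $i\in I\setminus J$,
this successor lies in $u_i\cap v_i$. It then satisfies $p$, a contradiction.
So the $2^n$ locations $q_I$ are distinct. In a bisimilar explicit CGS, the
pair $\{a_i,b_i\}$ can force $p$ while the empty coalition cannot. So one
agent of each pair has two moves, and we conclude as in~(1).

(3) Let $f$ be a non-constant monotone Boolean function on the subsets of
$[n]=\{1,\dots,n\}$. Agent~1 chooses $S$ with $f(S)=1$, and agent~2 chooses
$T$ with $f([n]\setminus T)=0$. These sets meet, and the play goes to the sink
$i=\min(S\cap T)$, labeled $p_i$. If $f(S)=1$ then agent~1 forces $S$, and
otherwise agent~2 forces $[n]\setminus S$. So the structure is determined.

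Consider a location bisimilar to the root in an ATS with at most $N$
locations. By admissibility, the test of Proposition~\ref{pr-lin} recovers $f$
from the space $L_{\{1\}}$ and the labels of the successors. There are at most
$N\,2^{(N+1)^2}n^N$ possibilities for these data, and at least
$2^{\binom n{\lfloor n/2\rfloor}}-1$ functions $f$. Hence some $f$ requires
$N=2^{\Omega(n)}$.
\end{proof}

\subsection{When can Release be expressed?}

Fix the set of agents. A \emph{game form} $g$ gives each agent a finite
non-empty set of moves, and maps complete moves onto a set $O$ of outcomes.
For $S\subseteq O$, let $g_A(S)=1$ if $A$ has a joint move forcing $S$, and
$g_A(S)=0$ otherwise. The function $g_A$ is monotone, with
$g_A(\varnothing)=0$ and $g_A(O)=1$.

Let $\F$ be a non-empty set of game forms. A CGS is \emph{built on} $\F$ if
the transitions of each location are given by some $g\in\F$ followed by an
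arbitrary map $O\to\Loc$. Constant maps provide sinks and deterministic steps.
We say that
\begin{itemize}
\item $A$ is \emph{distributive} if $g_A(S\cup T)=\max(g_A(S),g_A(T))$ for all
$g\in\F$ and $S,T\subseteq O$;
\item $B$ is \emph{dual} to $A$ if $g_B(O\setminus S)=1-g_A(S)$ for all
$g\in\F$ and $S\subseteq O$.
\end{itemize}

CTL eliminates Release in two ways, one for each path quantifier. The next
theorem says that there is never a third way.

\begin{theorem}\label{th-rel}
Let $\Psi=\D A\,p\R q$. Over the CGSs built on $\F$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\Psi$ is equivalent to a formula of \ATLo;
\item[(b)] $A$ is distributive, or some coalition is dual to $A$;
\item[(c)] $\Psi\equiv\D A\G q\vee\D A\,q\U(p\wedge q)$, or
$\Psi\equiv\neg\D B\,(\neg p)\U(\neg q)$ for some coalition $B$.
\end{enumerate}
\end{theorem}

Clearly (c) implies~(a). Assume~(b). If $A$ is distributive, $\CPre(A,\cdot)$
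is the existential pre-image of the total relation
$\{(\ell,\ell'):\ell\in\CPre(A,\{\ell'\})\}$. The first equivalence of~(c) is
then the CTL identity for existential Release. If $B$ is dual to $A$, then
$\CPre(B,\Loc\setminus Z)=\Loc\setminus\CPre(A,Z)$ for all $Z$. Complementing
the fixpoint gives the second equivalence.

It remains to show that (a) implies~(b). Suppose that $\Phi\in\ATLo$ is
equivalent to $\Psi$ and that (b) fails. As in~\cite{LMO08}, we build
locations that $\Psi$ separates and $\Phi$ does not. Since $\F$ is arbitrary,
the structure is assembled from $\Phi$ itself.

\paragraph{Gates.}
A \emph{gate} is a triple $(g,S,H)$ with $g\in\F$ and $S,H\subseteq O$
disjoint, such that $g_A(S)=0$ and $g_A(S\cup H)=1$. We select finitely many
gates.
\begin{itemize}
\item Since $A$ is not distributive, there are $h\in\F$ and $S_0,S_1$ with
$h_A(S_0)=h_A(S_1)=0$ and $h_A(S_0\cup S_1)=1$. By monotonicity we may take
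$S_0$ and $S_1$ disjoint. Select $(h,S_0,S_1)$ and $(h,S_1,S_0)$.
\item For each coalition $B$, as $B$ is not dual to $A$, there are $g\in\F$
and $T\subseteq O$ with $g_B(O\setminus T)=g_A(T)$. Select
$(g,T,O\setminus T)$ if this common value is $0$, and $(g,\varnothing,T)$ if
it is $1$. Call this the \emph{gate for}~$B$.
\end{itemize}

\paragraph{The structure.}
The \emph{type} of a location is the set of subformulas of $\Phi$ that it
satisfies. Finitely many types occur in CGSs built on $\F$. A disjoint union
gives one such CGS containing a \emph{representative} of each of them. Call a
representative \emph{positive} if it satisfies $\Psi$, and \emph{negative}
otherwise. As $\Phi\equiv\Psi$, a location satisfies $\Psi$ iff the
representative of its type is positive. Both kinds occur, as sinks labeled
$\{p,q\}$ and $\varnothing$ show.

List as $\tau_0,\dots,\tau_{r-1}$ all triples consisting of a selected gate, a
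positive representative and a negative one. A location \emph{implements}
$((g,S,H),w,z)$ \emph{with continuation} $e$ if it is labeled $\{q\}$, uses the
form $g$, and sends $H$ to $e$, $S$ to $w$, and all other outcomes to $z$.
Reading the indices of $\tau$ and $c$ modulo $r$, we add:
\begin{itemize}
\item a \emph{loop} $c_0,\dots,c_{r-1}$, where $c_i$ implements $\tau_i$ with
continuation $c_{i-1}$;
\item a \emph{chain} $d_0,d_1,\dots$, where $d_0$ is an unlabeled sink and
$d_i$, for $i\ge1$, implements $\tau_i$ with continuation $d_{i-1}$.
\end{itemize}
Each location reaches only finitely many others, so it can be evaluated in a
finite CGS built on~$\F$.

Every $c_i$ satisfies $\Psi$: since $g_A(S\cup H)=1$, coalition $A$ can always
stay in the loop or move to a positive representative. No $d_i$ satisfies
$\Psi$. This is clear for $d_0$. If $d_{i-1}\not\models\Psi$, the outcomes at
$d_i$ that lead to $\sem\Psi$ are those of $S$, and $g_A(S)=0$; as $p$ is
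false at $d_i$, so is $\Psi$. The following lemma, applied to $\Phi$, thus
gives a contradiction and completes the proof of Theorem~\ref{th-rel}.

\begin{lemma}
For every subformula $\chi$ of $\Phi$ and all large enough $i$, we have
$d_i\models\chi$ iff $c_i\models\chi$.
\end{lemma}

\begin{proof}
We use induction on $\chi$, and write $\chi(e)\in\{0,1\}$ for its value at
$e$. Atoms and Boolean connectives are immediate. So is $\D B\X\alpha$, because
each outcome leads from $d_i$ and $c_i$ either to the same representative or
to $d_{i-1}$ and $c_{i-1}$.

Let $\chi$ be $\D B\,\alpha\U\beta$ or $\D B\G\alpha$, and put $\beta=\bot$ in
the latter case. Then $\chi\equiv\beta\vee(\alpha\wedge\D B\X\chi)$. At $c_i$,
this expresses the value of $\chi$ as a monotone function
$F_i\colon\{0,1\}\to\{0,1\}$ of its value at the continuation, and $F_i$
depends only on $i\bmod r$. By the induction hypothesis for $\alpha$ and
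$\beta$, the same function applies at $d_i$ for large $i$:
\[
\chi(c_i)=F_i(\chi(c_{i-1})),\qquad \chi(d_i)=F_i(\chi(d_{i-1})).
\]
If some $F_j$ is constant, the two sequences agree at a large index congruent
to $j$, and hence from then on.

Otherwise every $F_j$ is the identity. Then $\chi$ has a constant value
$\gamma$ on the loop, and a constant value $\delta$ at all $d_i$ with $i$
large. Moreover $\alpha$ is true and $\beta$ is false on the loop. For a
listed triple $((g,S,H),w,z)$, let $K$ be the set of outcomes outside $H$ that
lead to $\sem\chi$. Thus $K$ comprises $S$ if $w\models\chi$, and
$O\setminus(S\cup H)$ if $z\models\chi$. That the corresponding $F_j$ is the
identity means that
\begin{equation}\label{eq-id}
g_B(K)=0\qquad\text{and}\qquad g_B(K\cup H)=1 .
\end{equation}
Let $w_0$ represent the type of $c_0$, and let $z_0$ represent the type of
some $d_i$ with $i$ large. Then $w_0$ is positive with $\chi(w_0)=\gamma$, and
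$z_0$ is negative with $\chi(z_0)=\delta$. We rule out both ways of having
$\gamma\ne\delta$.
\begin{itemize}
\item \emph{Case $\gamma=0$, $\delta=1$.} Apply~\eqref{eq-id} to the gate for
$B$, with $w_0$ and $z_0$. Here $K=O\setminus(S\cup H)$. If the gate is
$(g,T,O\setminus T)$, the second equation gives $g_B(O\setminus T)=1$. If it
is $(g,\varnothing,T)$, the first gives $g_B(O\setminus T)=0$. Either way this
contradicts the choice of the gate.

\item \emph{Case $\gamma=1$, $\delta=0$.} If $\chi$ were an Until formula,
then, as $F_j(0)=0$ for all $j$, no approximant of its least fixpoint would
meet the loop. So $\chi=\D B\G\alpha$. Applying~\eqref{eq-id} to
$(h,S_0,S_1)$, with $w_0$ and $z_0$, gives $h_B(S_0)=0$.

Now consider a new location labeled $\{p,q\}$ whose only successor is a $d_i$
with $i$ large. It satisfies $\Psi$. It does not satisfy $\chi$, because
$\chi$ implies $\D B\X\chi$. Its type therefore has a positive representative
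$w_1$ with $\chi(w_1)=0$. Applying~\eqref{eq-id} to $(h,S_1,S_0)$, with $w_1$
and $z_0$, we have $K=\varnothing$ and obtain $h_B(S_0)=1$. This is a
contradiction.\qedhere
\end{itemize}
\end{proof}

Call a game form \emph{determined} if $g_A(S)=1$ or
$g_{\bar A}(O\setminus S)=1$ for all $A$ and $S$. The \emph{choice form} of an
agent is the form in which she alone picks one of two outcomes.

\begin{corollary}\label{co-det}
Assume that $\F$ contains the choice form of every agent. Then \ATLo\ is as
expressive as ATL over the CGSs built on $\F$ iff all forms in $\F$ are
determined.
\end{corollary}

\begin{proof}
All forms are determined iff $\bar A$ is dual to $A$ for every $A$. In that
case the second identity of~(c) eliminates Release. Conversely, in the choice
form of $a$, a coalition can force either outcome if it contains $a$, and
neither outcome otherwise. So no $A\ne\Agt$ is distributive, and only $\bar A$
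can be dual to $A$. If Release is expressible, Theorem~\ref{th-rel} thus makes
$\bar A$ dual to $A$ for every $A\neq\Agt$. Finally, $\varnothing$ is always
dual to $\Agt$.
\end{proof}

\begin{remark}
The assumption on $\F$ is needed. Take two agents and the form of matching
pennies, with two moves each and two outcomes. It is not determined. Yet
Release is expressible over it, since $\Agt$ is distributive and is dual to
every other coalition. Release is also expressible over the two choice forms.
By Corollary~\ref{co-det}, it is not expressible over these three forms
together. So the inexpressibility theorem of~\cite{LMO08} already holds with
two moves per agent and two successors per location.
\end{remark}

\section{Conclusion}

Determinacy accounts for the whole gap between ATSs and explicit CGSs in the
complexity of ATL model checking, although it removes neither their gap in
size nor the hardness of finding strategies. Once turn-based choices are
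available, it is also the exact condition for \ATLo\ to be as expressive
as~ATL.

Two questions remain. The first is the unconditional complexity for
determined implicit CGSs with ordinary formulas. The usual way of replacing a
circuit by a formula does not apply, because the value of a gate depends on
the moves of both sides and neither side can announce it. The second is
whether every determined ATS can be simulated, with intermediate steps, by a
turn-based game of polynomial size.

\end{document}
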